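# Bayesian Testing Against Privately Informed Impostors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tester with a prior over data-generating processes wants to pass an expert who knows the process and fail one who merely has private signals. Suppose first that these signals are short-lived and have a known distribution. For every prior, I find the least probability with which a nonmanipulable test must fail the true expert. It is the probability that a series of one-period Hellinger distances converges. Suppose instead that, given past outcomes, each true forecast is independent of earlier ones, bounded away from 0 and 1, and of known variance. I then allow arbitrary partial information and characterize the distributions of mean squared errors that can be exposed, up to a factor of order $\sqrt{\log t}$. For nonrandom error bounds the characterization is exact. With constant variance, the critical rate for the false expert's root mean squared error is $t^{-1/4}$.

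## 1 Introduction

A forecaster who falsely claims to know the true probabilities is seldom wholly ignorant. She may have a cruder model, noisier data, or a source that is sometimes unavailable. Her client wants to know whether she has the knowledge she claims, and showing that she knows more than the client does not settle this.

Even a wholly ignorant forecaster can manipulate any Borel test of sequential forecasts that always passes the truth (Shmaya (2008)). Stewart (2009) showed that a prior offers a way out. His test compares the likelihood of the expert's forecasts with that of the tester's own. It fails an uninformed expert almost surely, and it passes the true expert whenever the tester's squared forecast errors have an infinite sum.

That argument requires the false expert to know no more than the tester. If private signals move her forecasts away from the tester's by amounts that are not square summable, she passes simply by reporting honestly. The right benchmark is now the false expert's own belief, which the tester cannot observe. This paper asks when testing remains possible.

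Proposition 1 allows any prior. It assumes that the false expert's signals have a known distribution and are short-lived, so that past signals do not help her predict her next belief. In each period, consider the distance from the true expert's joint distribution of forecast and outcome to the closest one that the false expert can produce. There is a nonmanipulable test that passes the true expert whenever these distances have an infinite sum, and no nonmanipulable test does better. The case without signals gives Stewart's possibility result together with a converse.

Proposition 2 restricts the prior instead. Given past outcomes, each true forecast must be independent of earlier ones, bounded away from 0 and 1, and of known variance. The false expert may now have any partial information about the truth, and its quality may react to her past luck. The tester has a belief only about the size of her errors. One test exposes all such experts if their errors are sufficiently large on sufficiently likely events. When this condition fails, some false expert whose mean squared errors are smaller by a factor of order at most $\sqrt{\log t}$ cannot be exposed by any test.

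For nonrandom errors the logarithmic factor disappears. Let $v_t$ be the variance of the true forecast, and let $d_t\le v_t$. All partially informed experts with mean squared errors of at least $d_t$ can be exposed if and only if

$$\sum_t d_t^2/v_t=\infty .$$

An uninformed expert has $d_t=v_t$, which gives Stewart's sum of squared errors. When $v_t$ is constant, the condition involves *fourth* powers of root mean squared errors. Thus there is a false expert who learns at rate $t^{-1/3}$, well below the usual standard for fast learning, and who passes every test that the true expert passes almost surely.

## 2 Related literature

The negative results begin with Foster and Vohra (1998) and include Olszewski and Sandroni (2008) and Shmaya (2008). Following Stewart (2009), Feinberg and Lambert (2015) obtain a nonmanipulable test based on calibration. Pomatto (2021) characterizes testable paradigms and shows that likelihood ratio tests against a Bayesian observer are optimal. The false expert in these papers has no private signals.

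Al-Najjar and Weinstein (2008), Feinberg and Stewart (2008), and Babichenko (2026) compare differently informed agents who are present at the same time. Here only one forecaster is present. Deb, Pai, and Said (2018) screen a single forecaster whose signals may be of high or low quality, using her predictions of one final outcome. I ask when an infinite record separates the types completely.

The proof of Proposition 1 combines two classical ideas. One is the use of Hellinger distance to test between convex sets (Birgé (1984), Le Cam (1986)). The other is the criterion for absolute continuity of Kakutani (1948) and Kabanov, Liptser, and Shiryaev (1977). Brandão et al. (2020) find error exponents for testing fixed convex sets against an adaptive adversary.

Proposition 2 is related to the detection of a random signal in independent noise; see Harris and Keane (1997), Levin, Pemantle, and Peres (2001), Addario-Berry et al. (2010), Berger and Peres (2013), and Shamov (2016). I borrow from this work the idea of scanning many statistics and the second moment calculation. The difference is that the signal here, the false expert's ignorance, may depend on the noise. Condition (3) below is a subgaussian condition, with the same form as the level-one inequality of Talagrand (1996).

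## 3 The test

Outcomes $\omega_t\in\{0,1\}$ occur in periods $t=1,2,\dots$. A distribution $P$ on $\{0,1\}^{\mathbb N}$ is drawn from the tester's prior $\mu$, and $\omega$ is drawn from $P$. Superscripts denote finite histories. Write

$$p_t=P(\omega_t=1\mid\omega^{t-1}),\qquad \bar p_t=\bar P(\omega_t=1\mid\omega^{t-1}),\qquad \bar P=\int P\,d\mu .$$

In period $t$ the expert reports $r_t\in[0,1]$, after which everyone observes $\omega_t$. Let $h^t=(r_1,\omega_1,\dots,r_t,\omega_t)$. A *test* is a Borel set of infinite histories on which the expert passes. The true expert reports $r_t=p_t$. Let $J$ be the resulting distribution of histories, averaged over $\mu$.

A *false expert* observes signals $s_0,s_1,\dots$, which take values in standard Borel spaces and are jointly distributed with $(P,\omega)$. Her strategy chooses $r_t$ as a function of $s^t$, $\omega^{t-1}$, and independent randomization. Her belief is

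$$q_t=\Pr(\omega_t=1\mid s^t,\omega^{t-1}).$$

The tester never sees the signals. A test *exposes* a false expert if the true expert passes almost surely and the false expert fails almost surely under every strategy.

Signals are *short-lived* if the distribution of $q_t$ given $(s^{t-1},\omega^{t-1})$ is a function $G_t(\omega^{t-1})$ of the outcomes alone. Under any prior, this holds if there are no signals, or if $s_t$ is an observation of $\omega_t$ with independent noise. If $p_t$ is independent of earlier forecasts given $\omega^{t-1}$, it also holds when $s_t$ is an observation of $p_t$ with independent noise.

Suppose that signals are short-lived. Take any random pair $(q,r)\in[0,1]^2$ with $q\sim G_t(\omega^{t-1})$, and then let the outcome be 1 with probability $q$. Let $\mathcal C_t$ be the set of all resulting joint distributions of $r$ and the outcome. These are the distributions that the false expert can produce in period $t$.

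Let $F_t$ be the distribution of $(r_t,\omega_t)$ given $h^{t-1}$ under $J$, with a version fixed at every history. Define

$$\delta_t=1-\sup_{H\in\mathcal C_t}\operatorname{Aff}(F_t,H),\qquad \operatorname{Aff}(F,H)=\int\sqrt{dF\,dH}.$$

Thus $\delta_t$ is the squared Hellinger distance from the true expert to her best imitation.

I show below that there are positive functions $\psi_t(r_t,\omega_t)$, depending measurably on $h^{t-1}$, such that

$$E_H[\psi_t]\le1\quad\text{for all }H\in\mathcal C_t,\qquad E_{F_t}[1/\psi_t]\le e^{-\delta_t}. \tag{1}$$

The expert's score is $S_n=\prod_{t\le n}\psi_t(r_t,\omega_t)$. She passes if $S_n\to\infty$.

### 3.1 The tester's beliefs about errors

The tester may not know how the false expert gets her information. To study this case, call $\mu$ *regular* if there are constants $\eta\in(0,1/2)$ and $v_t>0$ with the following property. Under $J$, the distribution of $p_t$ given $h^{t-1}$ depends only on $\omega^{t-1}$, is supported in $[\eta,1-\eta]$, and has variance $v_t$. Its mean is then $\bar p_t$. Write

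$$\langle x,y\rangle=\sum_t v_tx_ty_t,\qquad \|x\|^2=\langle x,x\rangle,\qquad \ell_t=\log(3+v_1+\dots+v_t).$$

Note that $1\le\ell_t\le\log(3+t)$.

A false expert is *partially informed* if her signals add nothing to the true forecast:

$$\Pr(\omega_t=1\mid s^t,p^t,\omega^{t-1})=p_t .$$

No other restriction is placed on them. Her mean squared error in period $t$ is

$$D_t=E\big[(p_t-q_t)^2\mid s^{t-1},p^{t-1},\omega^{t-1}\big].$$

Without signals, $D_t=v_t$. The ratio $D_t/v_t$ therefore measures her ignorance relative to the tester's.

Let $\nu$ be a distribution over sequences $\rho\in[0,1]^{\mathbb N}$. The false expert has *ignorance of order at least $\nu$* if there are a constant $\lambda>0$ and a random sequence $\rho\sim\nu$ such that, almost surely,

$$D_t\ge\lambda\rho_tv_t\quad\text{for all }t. \tag{2}$$

The sequence $\rho$ may depend in any way on the signals, the true forecasts, and the outcomes.

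Call a Borel set $B$ with $\nu(B)>0$ *inconspicuous* if there is a finite $C$ such that

$$\big\|E_\nu[\rho\mid A]\big\|^2\le C\Big(1+\log\frac1{\nu(A)}\Big)\quad\text{for all Borel }A\subset B\text{ with }\nu(A)>0. \tag{3}$$

The left side measures the evidence available to a tester who suspects the scenario $A$. The logarithm measures how unlikely that scenario is.

## 4 Properties of the test

Let $\varepsilon=J(\sum_t\delta_t<\infty)$.

**Proposition 1.** *Let $\mu$ be any prior, and let the false expert's signals be short-lived.*

*(i) Functions satisfying (1) exist. The true expert passes the resulting test with probability $1-\varepsilon$. The false expert passes with probability 0 under every strategy.*

*(ii) The false expert has a strategy $\sigma$ such that every test that fails $\sigma$ almost surely fails the true expert with probability at least $\varepsilon$.*

*In particular, she can be exposed if and only if $\varepsilon=0$.*

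*Proof.* For any distributions $F$ and $H$ on $[0,1]\times\{0,1\}$,

$$\operatorname{Aff}(F,H)=\inf_\varphi\tfrac12\big(E_F[1/\varphi]+E_H[\varphi]\big), \tag{4}$$

where $\varphi$ ranges over strictly positive continuous functions. Indeed, if $f$ and $g$ are the densities of $F$ and $H$ with respect to $F+H$, then $f/\varphi+g\varphi\ge2\sqrt{fg}$. To approach equality, truncate $\sqrt{f/g}$ to $[1/K,K]$, approximate it in $L^1(F+H)$ by continuous functions with the same bounds, and let $K\to\infty$. It follows that $\operatorname{Aff}$ is concave and weakly upper semicontinuous.

The set $\mathcal C_t$ is convex and compact, because it is a continuous affine image of the set of distributions on $[0,1]^2$ with first marginal $G_t$. The expression in (4) is affine and continuous in $H$ and convex in $\varphi$. Hence the minimax theorem of Fan (1953) gives

$$1-\delta_t=\inf_\varphi\tfrac12\big(E_{F_t}[1/\varphi]+V_t(\varphi)\big),\qquad V_t(\varphi)=\max_{H\in\mathcal C_t}E_H[\varphi].$$

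We may restrict $\varphi$ to a fixed countable set that is dense in the uniform norm, so $\delta_t$ is measurable. If $\delta_t>0$, let $\varphi_t$ be the first member of this set whose value is at most $1-\delta_t/2$. Otherwise let $\varphi_t=1$. Put $\psi_t=\varphi_t/V_t(\varphi_t)$. The first inequality in (1) is immediate, and the second follows from

$$E_{F_t}[1/\psi_t]=E_{F_t}[1/\varphi_t]\,V_t(\varphi_t)\le(1-\delta_t/2)^2\le e^{-\delta_t}.$$

Under any strategy of the false expert, the distribution of $(r_t,\omega_t)$ given her past observations and reports lies in $\mathcal C_t$. Her score is therefore a nonnegative supermartingale, and she fails almost surely.

Under $J$, the process $\exp(\sum_{t\le n}\delta_t)/S_n$ is a nonnegative supermartingale and so is almost surely bounded. Thus $S_n\to\infty$ almost surely on the event $\sum_t\delta_t=\infty$. The true expert passes with probability at least $1-\varepsilon$, and equality will follow from (ii).

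For (ii), choose at each history a distribution of $(q,r)$ that attains the supremum defining $\delta_t$. The choice can be made measurably, since an upper semicontinuous function maximized over a compact metric space has a Borel maximizer (Bertsekas and Shreve (1978), Proposition 7.33).

Define $\sigma$ as follows. With probability $1-2^{-t}$, draw $r_t$ from the chosen distribution conditional on $q=q_t$. Otherwise ignore the signal and draw $r_t$ from the forecast marginal of $F_t$. Let $H_t$ be the resulting distribution of $(r_t,\omega_t)$ given $h^{t-1}$, and let $J_\sigma$ be the distribution of histories. By concavity,

$$\gamma_t:=1-\operatorname{Aff}(F_t,H_t)\le\delta_t+2^{-t}.$$

An outcome to which the tester assigns conditional probability 0 has $F_t$-probability 0, $J$-almost surely. The second component of $\sigma$ therefore ensures that $F_t\ll H_t$, $J$-almost surely. So on histories of length $n$, $J$ has density $Z_n=\prod_{t\le n}dF_t/dH_t$ with respect to $J_\sigma$.

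Let $\xi_t=(dF_t/dH_t)^{-1/2}$. Under $J$ it is positive and finite, and

$$E[\xi_t-1\mid h^{t-1}]=-\gamma_t,\qquad E[(\xi_t-1)^2\mid h^{t-1}]\le2\gamma_t .$$

On the event $\sum_t\delta_t<\infty$, these conditional moments are summable. By martingale convergence, both $\sum_t(\xi_t-1)$ and $\sum_t(\xi_t-1)^2$ converge almost surely on this event. There $\prod_t\xi_t$ has a positive limit, so $\limsup Z_n<\infty$.

The restriction of $J$ to $\{\limsup Z_n<\infty\}$ is absolutely continuous with respect to $J_\sigma$ (Durrett (2019), Theorem 4.3.5). A test that $\sigma$ passes with probability 0 must therefore fail the true expert almost surely on the event $\sum_t\delta_t<\infty$. □

Two estimates help in computing $\delta_t$. Let

$$\Delta(x,y)=\tfrac12\Big[(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2\Big].$$

Then $(x-y)^2/4\le\Delta(x,y)\le|x-y|$. If $x,y\in[\eta,1-\eta]$, we also have $\Delta(x,y)\le(x-y)^2/(4\eta)$.

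Next, let $\kappa(r)$ be the probability of outcome 1 given the report $r$ under $H$. Under $F_t$ this probability is $r$. The Cauchy–Schwarz inequality gives $\operatorname{Aff}(F_t,H)^2\le E_{F_t}[(1-\Delta(r,\kappa(r)))^2]$, and hence

$$1-\operatorname{Aff}(F_t,H)\ge\tfrac12E_{F_t}[\Delta(r,\kappa(r))]. \tag{5}$$

If $H$ and $F_t$ have the same forecast marginal, the left side equals $E_{F_t}[\Delta(r,\kappa(r))]$.

**Corollary 1.** *For any prior, if the false expert has no signals, then $\varepsilon=J(\sum_t\Delta(p_t,\bar p_t)<\infty)$. This is at most Stewart's error probability $J(\sum_t(p_t-\bar p_t)^2<\infty)$. The two are equal, and his test is therefore optimal, if true forecasts are uniformly bounded away from 0 and 1.*

*Proof.* Here $\kappa(r)=\bar p_t$, and any forecast marginal is feasible. So $\delta_t$ lies between $E[\Delta(p_t,\bar p_t)\mid h^{t-1}]$ and half that amount. Almost surely, a series of uniformly bounded, nonnegative, adapted terms converges exactly when the series of their conditional means does. The remaining statements follow from the bounds on $\Delta$. □

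The next result drops the assumption that signals are short-lived.

**Proposition 2.** *Let $\mu$ be regular, and let $\nu$ be any distribution on $[0,1]^{\mathbb N}$.*

*(i) If no set is inconspicuous, then a single test exposes every partially informed false expert with ignorance of order at least $\nu$.*

*(ii) If $B$ is inconspicuous, then for some $\lambda>0$ there is a partially informed false expert with*

$$D_t=\lambda\rho_tv_t/\sqrt{\ell_t},\qquad\rho\sim\nu,$$

*who cannot be exposed. She has a strategy that passes, with probability at least $\nu(B)-2\sqrt\alpha$, every test that fails the true expert with probability at most $\alpha$.*

*Proof of (i).* The test is based on the shortfall

$$Y_t=v_t+(\omega_t-r_t)^2-(\omega_t-\bar p_t)^2 .$$

This is the true expert's expected gain over the tester in quadratic score, less the gain actually achieved. Let $Y_t^*$ be its value when $r_t=p_t$. Throughout, $\beta$ denotes a finitely supported sequence in $[0,1]^{\mathbb N}$.

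*Step 1: bounds on weighted shortfalls.* Given $(p^{t-1},\omega^{t-1})$, the variable $Y_t^*$ has mean 0, variance at most $4v_t$, and absolute value at most $5/4$. Since $e^x\le1+x+x^2$ for $x\le5/4$, successive conditioning gives

$$E\exp\Big(\pm\sum_t\beta_tY_t^*\Big)\le\exp(4\|\beta\|^2). \tag{6}$$

For a false expert, write $Y_t=Y_t^*+U_t+W_t$, where

$$U_t=(\omega_t-q_t)^2-(\omega_t-p_t)^2,\qquad W_t=(\omega_t-r_t)^2-(\omega_t-q_t)^2 .$$

If a binary outcome $\omega$ has mean $x$, then $(\omega-y)^2-(\omega-x)^2$ has mean $(x-y)^2$ and range $2|x-y|$. For $b\in[0,1]$, Hoeffding's lemma therefore gives

$$E\exp\big(-b[(\omega-y)^2-(\omega-x)^2]\big)\le\exp\big(-b(x-y)^2/2\big)\le1-b(x-y)^2/3 .$$

Apply this conditionally on the false expert's information, with $x=q_t$ and $y=r_t$. It yields $E\exp(-\sum_t\beta_tW_t)\le1$.

Apply it also conditionally on $(s^t,p^t,\omega^{t-1})$, with $x=p_t$ and $y=q_t$, and average over $(s_t,p_t)$. It yields $E\exp(-\sum_t\beta_t(U_t-D_t/3))\le1$.

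These two bounds and (6) use three different filtrations, but Hölder's inequality combines them. Under every strategy,

$$E\exp\Big(-\frac13\sum_t\beta_t\big(Y_t-D_t/3\big)\Big)\le\exp\big(4\|\beta\|^2/3\big). \tag{7}$$

*Step 2: a cover of $\nu$.* Fix an integer $k\ge1$. Call a triple $(A,\beta,u)$, with $A$ Borel, *admissible* if

$$u\ge k,\qquad u\ge k\|\beta\|^2,\qquad\nu(A)\ge e^{-u/k},\qquad\langle\beta,\rho\rangle\ge u\ \text{ for all }\rho\in A .$$

Take a maximal family $\mathcal A_k$ of admissible triples with disjoint sets $A$. It is countable, and

$$\sum_{\mathcal A_k}e^{-u/k}\le1. \tag{8}$$

I claim that its sets cover $\nu$-almost every sequence. Suppose that the uncovered set $B$ has positive measure. By maximality,

$$\nu\{\rho\in B:\langle\beta,\rho\rangle\ge u\}<e^{-u/k}\quad\text{whenever }u\ge k+k\|\beta\|^2 .$$

Let $A\subset B$ have positive measure. Let $x$ agree with $E_\nu[\rho\mid A]$ in the first $n$ coordinates and vanish afterward. Set $\beta=x/(2k)$ and

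$$u_0=k+k\|\beta\|^2+k\log(1/\nu(A)).$$

Then

$$\frac{\|x\|^2}{2k}=E_\nu[\langle\beta,\rho\rangle\mid A]\le u_0+\int_{u_0}^\infty\frac{e^{-u/k}}{\nu(A)}\,du\le2k+\frac{\|x\|^2}{4k}+k\log\frac1{\nu(A)}.$$

Letting $n\to\infty$ gives (3) with $C=8k^2$. So $B$ is inconspicuous, contrary to assumption.

*Step 3: the test.* Say that there is an *alarm at level $k$* if some $(A,\beta,u)\in\mathcal A_k$ satisfies

$$\sum_t\beta_tY_t\ge5u/k+2\log k. \tag{9}$$

The expert fails if there are alarms at infinitely many levels.

For the true expert, (6) and Markov's inequality bound the probability of (9) by $k^{-2}e^{-u/k}$. By (8), an alarm at level $k$ has probability at most $k^{-2}$. She passes almost surely by the Borel–Cantelli lemma.

Now consider a false expert satisfying (2), and fix a triple in $\mathcal A_k$. If $\rho\in A$, then $\sum_t\beta_tD_t\ge\lambda u$. By (7),

$$\Pr\big(\rho\in A\text{ and (9) fails}\big)\le k^{2/3}\exp(3u/k-\lambda u/9).$$

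For $k\ge72/\lambda$, this is at most $k^{2/3}e^{-\lambda k/18}e^{-u/k}$. By Step 2 and (8), the probability of no alarm at level $k$ is then at most $k^{2/3}e^{-\lambda k/18}$. This is summable, so she fails almost surely. □

*Proof of (ii).* Take $C\ge1$ in (3) and put $c=1/(4C)$.

*Step 1: two independent draws from $B$ overlap little.* I show that for every $n$,

$$Z:=\int_B\int_B\prod_{t\le n}\big(1+cv_t\rho_t\rho_t'/\ell_t\big)\,d\nu(\rho)\,d\nu(\rho')\le\frac52. \tag{10}$$

The function $\Gamma(x)=x\sqrt{1+\log(1/x)}$, with $\Gamma(0)=0$, is concave on $[0,1]$. Let $f$ be measurable with values in $[0,1]$ and vanish outside $B$. Applying (3) to its level sets, and then Jensen's inequality, gives

$$\Big\|\int f\rho\,d\nu\Big\|\le\sqrt C\int_0^1\Gamma\big(\nu(f>z)\big)\,dz\le\sqrt C\,\Gamma\Big(\int f\,d\nu\Big).$$

For $T\subset\{1,\dots,n\}$, define

$$m(T)=\int_B\prod_{t\in T}\rho_t\,d\nu,\qquad\ell(T)=\sum_{t\in T}\ell_t,\qquad w(T)=\prod_{t\in T}\frac{cv_t}{\ell_t}.$$

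Take $f=\mathbf 1_B\prod_{t\in T}\rho_t$, and use the inequality $x^2\log(1/x)\le Lx^2+e^{-2L}$ with $L=\ell(T)$. We obtain

$$\sum_{t\le n,\ t\notin T}v_t\,m(T\cup\{t\})^2\le C\Big[(1+\ell(T))\,m(T)^2+e^{-2\ell(T)}\Big]. \tag{11}$$

Expanding the product in (10) gives $Z=\sum_Tw(T)m(T)^2$. Let

$$X=\sum_Tw(T)m(T)^2\ell(T).$$

Since $\ell_t\ge1$, we have $Z\le1+X$. Also,

$$\sum_Tw(T)e^{-2\ell(T)}\le\exp\Big(\sum_t\frac{v_t}{(3+v_1+\dots+v_t)^2}\Big)\le e^{1/3}<2 .$$

In the sum defining $X$, expand $\ell(T)$ and remove the selected element $t$ from $T$. The factor $\ell_t$ cancels the denominator in $w$. By (11),

$$X=c\sum_Tw(T)\sum_{t\le n,\ t\notin T}v_t\,m(T\cup\{t\})^2\le\frac{Z+X+2}4\le\frac{2X+3}4 .$$

Thus $X\le3/2$, which proves (10).

*Step 2: the false expert.* Let $\lambda=\sqrt{c\eta/2}$. Her initial signal is $\rho\sim\nu$, drawn independently of $(P,\omega)$. In period $t$ an independent coin leaves her without a signal with probability $\pi_t=\lambda\rho_t/\sqrt{\ell_t}$. Otherwise she sees $p_t$. By regularity, her belief is $\bar p_t$ in the first case and $p_t$ in the second, so $D_t=\pi_tv_t$.

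When she sees $p_t$, she reports it. Otherwise she reports an independent draw from the distribution of $p_t$ given $\omega^{t-1}$. Conditional on $\rho$ and $h^{t-1}$, the density of $(r_t,\omega_t)$ with respect to $F_t$ is $1+\pi_tg_t$, where

$$g_t=\omega_t\frac{\bar p_t}{r_t}+(1-\omega_t)\frac{1-\bar p_t}{1-r_t}-1 .$$

Under $J$,

$$E[g_t\mid h^{t-1}]=0,\qquad E[g_t^2\mid h^{t-1}]=E\Big[\frac{(p_t-\bar p_t)^2}{p_t(1-p_t)}\,\Big|\,h^{t-1}\Big]\le\frac{2v_t}\eta .$$

The distribution of her first $n$ reports and outcomes, restricted to the event $\rho\in B$, has density

$$L_n=\int_B\prod_{t\le n}(1+\pi_tg_t)\,d\nu$$

with respect to $J$. The factors are nonnegative, so successive conditioning and (10) give

$$E_J[L_n^2]\le\int_B\int_B\prod_{t\le n}\big(1+2\pi_t\pi_t'v_t/\eta\big)\,d\nu\,d\nu\le\frac52. \tag{12}$$

The martingale $L_n$ therefore converges in $L^2(J)$, and its limit is the corresponding density on infinite histories. Consider a rejection set of $J$-probability at most $\alpha$. By the Cauchy–Schwarz inequality, the probability that $\rho\in B$ and she is rejected is at most $\sqrt{5\alpha/2}\le2\sqrt\alpha$. □

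**Corollary 2.** *Let $\mu$ be regular, and let $0\le d_t\le v_t$.*

*(i) If $\sum_td_t^2/v_t=\infty$, then a single test exposes every partially informed false expert with $D_t\ge d_t$ for all $t$.*

*(ii) If $\sum_td_t^2/v_t<\infty$, then some partially informed false expert with $D_t=d_t$ passes almost surely every test that the true expert passes almost surely.*

*Proof.* Let $\nu$ be the point mass at $\rho_t=d_t/v_t$. If the sum diverges, then $\|\rho\|=\infty$ and Proposition 2(i) applies. If it converges, use the construction in the last step with $\pi_t=d_t/v_t$. The first inequality in (12) bounds $E_J[L_n^2]$ by $\exp(2\|\rho\|^2/\eta)$. Her distribution of histories is therefore absolutely continuous with respect to $J$. □

## 5 Examples

Corollary 2 describes the worst case for a given accuracy. Proposition 1 shows how much the tester can gain from knowing the form of the signals.

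Let the $p_t$ be independent and uniform on $[\eta,1-\eta]$, where now $0\le\eta<1/2$. In period $t$ this interval is divided into $n_t$ equal cells, and the false expert learns which cell contains $p_t$. Her root mean squared error is of order $1/n_t$.

**Claim.** *If $\eta=0$, this expert can be exposed if and only if $\sum_tn_t^{-2}=\infty$. If $\eta>0$, she can be exposed if and only if $\sum_tn_t^{-3}=\infty$.*

*Proof.* Her signals are short-lived. By Proposition 1, it suffices to show that $\delta_t$ is of order $n_t^{-2}$ in the first case and $n_t^{-3}$ in the second. Drop the index $t$. Let the cells have width $w$ and midpoints $c_1<\dots<c_n$.

Let $\phi_i$ equal 1 at $c_i$ and 0 at the other midpoints. Extend it linearly between midpoints, and as a constant on each of the two outer half-cells. Each $\phi_i$ has integral $w$, and $\sum_i\phi_i=1$.

On seeing cell $i$, let the false expert draw her report with density $\phi_i/w$. Her report is then uniform, and $\kappa(r)=\sum_ic_i\phi_i(r)$ equals $r$ throughout $[c_1,c_n]$. The outer half-cells have probability $1/n$, and on them $|\kappa(r)-r|\le w/2$. The upper bounds on $\Delta$ give $\delta=O(n^{-2})$ if $\eta=0$, and $\delta=O(n^{-3})$ if $\eta>0$.

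Conversely, every feasible distribution has $\kappa(r)\le c_n$. The true forecast exceeds $c_n+w/4$ with probability $1/(4n)$, and on that event $\Delta(r,\kappa(r))\ge w^2/64$. If $\eta=0$, we have the stronger bound

$$\Delta(r,\kappa(r))\ge\tfrac12\big(\sqrt{w/2}-\sqrt{w/4}\big)^2 .$$

Inequality (5) now gives the matching lower bounds. □

This false expert imitates the truth perfectly except when she makes her boldest forecasts. The critical rate for her errors is $t^{-1/2}$ if the true forecasts come arbitrarily close to certainty, and $t^{-1/3}$ if they do not. In the latter case, an expert who occasionally loses her signal entirely has critical rate $t^{-1/4}$.

The timing of errors also matters. Take a regular prior with $v_t=v$. For each $k\ge4$, place $\lfloor2^k/k^2\rfloor$ disjoint intervals of length $k^2$ in $[2^k,2^{k+1})$, and choose one uniformly. Let $\rho_t=1$ on the chosen intervals and $\rho_t=0$ elsewhere.

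Any set $B$ has a subset $A$, of measure at least $2^{-k}\nu(B)$, on which the $k$th interval is fixed. For this subset, $\|E_\nu[\rho\mid A]\|^2\ge vk^2$. So no set is inconspicuous, and a partially informed expert who is ignorant during these spells is exposed. This is so even though the spells occupy only $O(\log^3n)$ of the first $n$ periods.

On the other hand, $\sum_t(E\rho_t)^2<\infty$. By Corollary 2, another expert with the same expected squared error in every period cannot be exposed.

## 6 Discussion

The fourth power has a simple source. An error of size $x$ costs the false expert $x^2$ in expected score. If the tester could compare the true and false forecasts side by side, the noise in the difference of their scores would have variance of order $x^2$. Each period would then supply evidence of order $x^4/x^2=x^2$. With only one forecaster present, the tester must compare the score with its expected value, and the variance is of order $v_t$. The evidence falls to $x^4/v_t$.

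Neither conclusion about learning rates extends to all priors. In Stewart's example, outcomes are independent with a fixed bias drawn uniformly from $[0,1]$. Requiring the first report to equal the limiting frequency exposes any false expert whose first-period belief about the bias is atomless, however quickly she learns.

In the other direction, let $p_t=1/2+\theta\zeta_t$, where $\theta$ is uniform on $(0,1/4)$ and the $\zeta_t$ are independent fair signs. Suppose that the false expert knows $\theta$ and sees each sign through independent noise that reverses it with probability $1/4$. Her honest record has the distribution of a true expert's record at parameter $\theta/2$. She therefore passes every test that the true expert passes almost surely, although her errors never vanish. The tester must know something about how much there is to know. Regularity is more than is needed for this, since Proposition 2(i) uses it only through (6).

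Like Stewart's test, the tests here can be made to fail true experts on only a category I set of distributions. Choose a dense $G_\delta$ set $R$ of outcome sequences with $\bar P(R)=0$, and pass every expert when $\omega\in R$. None of the probabilities above changes. The set of $P$ with $P(R)<1$ is category I (Dekel and Feinberg (2006)).

Two questions remain open. I have not located the exact boundary within the factor $\sqrt{\ell_t}$ left by Proposition 2. I also have no explicit criterion that covers arbitrary priors and long-lived private information at once.
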